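\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\def\O{\mathcal{O}}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\v{\mathbf{v}}
\def\u{\mathbf{u}}
\def\g{\mathbf{g}}

\title{A Short Convergence Proof for the Adam Family\\ without Variance Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam and many of its variants move along a rescaled moving average of stochastic gradients. Guo, Xu, Yin, Jin and Yang showed that any such method with bounded scaling factors finds an $\epsilon$-stationary point of a smooth non-convex function in $O(1/\epsilon^4)$ iterations, provided that its momentum parameter is large. Their proof couples a descent lemma with a recursion for the error of the moving average. We give a shorter proof in which that recursion is not needed. It follows the standard quadratic upper model of the objective, evaluated along the momentum. One deterministic inequality, the bias--variance identity and a single telescoping sum bound the gradient and the estimation error together. We keep the original noise model and constants, and use only one of the three original step size conditions. We also make explicit a condition on the momentum that the original proof uses but its statement omits, and show that it cannot be dropped.
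\end{abstract}

\section{Introduction}
Adam~\cite{adam}, AMSGrad~\cite{reddi} and AdaBound~\cite{luo} share one gradient estimator and differ in how they rescale it. Given a stochastic gradient oracle $\O_F$ for an objective $F$, this family can be written as
\begin{equation}\label{eqn:adam}
\text{Adam-style:}\quad\left\{\begin{aligned}
\v_{t+1}&=(1-\beta_t)\v_t+\beta_t\O_F(\x_t),\\
\u_{t+1}&=h_t(\O_F(\x_0),\ldots,\O_F(\x_t)),\\
\x_{t+1}&=\x_t-\eta_tS_t\v_{t+1},\qquad S_t=\mathrm{diag}\Big(\frac{1}{\sqrt{\u_{t+1}}+G_0}\Big),
\end{aligned}\right.
\end{equation}
for $t=0,\ldots,T$, with $\beta_t\in(0,1]$ and $\eta_t>0$. The maps $h_t$ select the method, and $1-\beta_t$ is its momentum parameter.

Adam can fail when its parameters are poorly chosen~\cite{reddi}. The difficulty is that $S_t$ depends on the same samples as $\v_{t+1}$, which biases the step. Many analyses control this bias through the way $S_t$ evolves. D\'efossez et al.~\cite{defossez} and Zhang et al.~\cite{zhang} use the particular second-moment update of Adam. Barakat and Bianchi~\cite{bb20} limit the growth of the adaptive step size and obtain stationarity up to a term proportional to the noise variance. The main theorem of Guo et al.~\cite[Theorem 1]{guo} (see also the full version~\cite{guofull}) asks only that $S_t$ be bounded above and below. It shows that a large momentum parameter makes both the gradient and the error $\Delta_t=\|\v_{t+1}-\nabla F(\x_t)\|^2$ small on average. This is the theorem that we reprove.

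The shortest earlier proof that we know at this generality is the one in~\cite{guo,guofull}. It has two lemmas: a descent inequality for $F$, and the variance recursion of Wang et al.~\cite{wang}, which bounds $\Delta_{t+1}$ in terms of $\Delta_t$ and $\|\x_{t+1}-\x_t\|^2$. The two are summed and weighted so that the accumulated momentum norms cancel, and a second argument then bounds the average of $\Delta_t$. Huang et al.~\cite{huang} and Li et al.~\cite{li} use the same pair of ingredients in related settings.

In effect, that argument tracks $F(\x)+\frac\lambda2\|\v-\nabla F(\x)\|^2$ for a suitable $\lambda$. This quantity is quadratic in $\nabla F(\x)$, and the variance recursion is what controls it when $\x$ moves. Our proof expands the square and deletes the term $\frac\lambda2\|\nabla F(\x)\|^2$, which leaves
\begin{equation}\label{eqn:Q}
Q_\lambda(\x,\v)=F(\x)-\lambda\nabla F(\x)^\top\v+\frac\lambda2\|\v\|^2 .
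\end{equation}
The dependence on $\v$ is unchanged, so the averaging step decreases $Q_\lambda$ just as much. The function is still bounded below, because it is the usual quadratic upper model for $F(\x-\lambda\v)$. But it is now \emph{linear} in the gradient. As a result, a descent inequality for $Q_\lambda$ costs only one Cauchy--Schwarz estimate more than a descent inequality for $F$, and it replaces both earlier lemmas. Table~\ref{tab:1} lists the steps that disappear.

Lyapunov functions with a gradient--momentum cross term are not new. The closest one that we know is due to Gadat et al.~\cite[Eq.~(7) and Lemma 8]{gadat}, who credit the device to Haraux~\cite{haraux}. They combine the three terms of~\eqref{eqn:Q} with other weights to prove almost sure convergence of the non-adaptive stochastic heavy-ball method. Barakat and Bianchi~\cite{bb21} use a cross term for the differential equation associated with Adam. The weights in~\cite{gadat} are chosen to cancel the mixed term in the drift exactly, which fixed weights cannot do for an arbitrary $S_t$. Our contribution is to show that the weights in~\eqref{eqn:Q} handle every bounded $S_t$ and give the whole theorem of~\cite{guo} in one pass.

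\begin{table}[t]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:1}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Guo et al.~\cite{guo} & This work\\
\midrule
Descent inequality & for $F$ & for $Q_\lambda$\\
Recursion from $\Delta_t$ to $\Delta_{t+1}$ & quoted from~\cite{wang} & not needed\\
Moving the noise bound from $\x_{t+1}$ to $\x_t$ & needed & not needed\\
Cancelling sums of $\|\v_{t+1}\|^2$ & needed & not needed\\
Separate argument for the average of $\Delta_t$ & needed & not needed\\
Conditions on $\eta$ & three & the first of the three\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations and Preliminaries}
{\bf Notations and Definitions.} All norms are Euclidean, and $\preceq$ is the semidefinite order. Square roots and reciprocals of vectors are taken coordinate by coordinate. We write
\[
\g_t=\nabla F(\x_t),\qquad \Delta_t=\|\v_{t+1}-\g_t\|^2 .
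\]
The symbol $\E_t$ denotes expectation given everything that precedes the oracle call of iteration $t$, including $\x_t$ and $\v_t$. The point $\x_0$ is fixed. The initial momentum $\v_0$ may be any square-integrable vector, such as $0$ or $\O_F(\x_0)$. We call a random point $\x$ $\epsilon$-stationary if $\E\|\nabla F(\x)\|\le\epsilon$.

We use two elementary facts. If $\nabla F$ is $L_F$-Lipschitz, integration along a segment gives
\begin{equation}\label{eqn:smooth}
F(\y)\le F(\x)+\nabla F(\x)^\top(\y-\x)+\frac{L_F}{2}\|\y-\x\|^2 .
\end{equation}
If $\y$ is fixed and $\E\xi=0$, expanding the square gives the bias--variance identity $\E\|\y+\xi\|^2=\|\y\|^2+\E\|\xi\|^2$. It is also convenient to record~\eqref{eqn:Q} in the form
\begin{equation}\label{eqn:Q2}
Q_\lambda(\x,\v)=F(\x)-\frac\lambda2\|\nabla F(\x)\|^2+\frac\lambda2\|\v-\nabla F(\x)\|^2 .
\end{equation}

\section{A Short Analysis of Adam with a Large Momentum Parameter}
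We study $\min_{\x\in\R^d}F(\x)$ in the setting of~\cite{guo}. Let $F_*=\inf F$ be finite, and let $\Delta_F\ge F(\x_0)-F_*$.

\begin{ass}\label{ass:1}
The gradient of $F$ is $L_F$-Lipschitz. For some $\sigma,c>0$, the oracle satisfies
\[
\E_t[\O_F(\x_t)]=\g_t,\qquad \E_t\|\O_F(\x_t)-\g_t\|^2\le\sigma^2(1+c\|\g_t\|^2).
\]
\end{ass}

\begin{ass}\label{ass:2}
There are constants $0<c_l\le c_u$ with $c_lI\preceq S_t\preceq c_uI$ for all $t$. We put $\kappa=c_u/c_l$.
\end{ass}

\noindent{\bf Remark:} Assumption~\ref{ass:2} bounds every coordinate of the scaling. It is printed with an $\ell_\infty$ norm in~\cite{guo}, but the coordinate-wise form is the one required by the descent lemma there and stated in~\cite{guofull}. If the oracle has coordinates bounded by $G$ and $G_0>0$, then Adam and AMSGrad satisfy it with $c_l=1/(G+G_0)$ and $c_u=1/G_0$. AdaBound enforces it by clipping, and the heavy-ball method has $S_t=I$.

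\medskip
Our only lemma describes a move of $\x$ with $\v$ held fixed. Since it is deterministic, it applies however $S_t$ depends on the samples.

\begin{lemma}\label{lem:key}
Let $S$ be symmetric with $c_lI\preceq S\preceq c_uI$, and let $\lambda,\eta\ge0$ satisfy $L_F(2\lambda+\eta c_u)\sqrt\kappa\le1$. Then for all $\x,\v\in\R^d$,
\[
F_*\le Q_\lambda(\x-\eta S\v,\v)\le Q_\lambda(\x,\v)+\frac{\eta c_u}{2}\|\v-\nabla F(\x)\|^2-\frac{\eta c_l}{2}\|\nabla F(\x)\|^2 .
\]
\end{lemma}

By~\eqref{eqn:Q2}, averaging $\v$ toward the gradient lowers $Q_\lambda$ by a multiple of $\|\v-\nabla F(\x)\|^2$, up to noise. We choose $\lambda$ so that this gain is at least twice the error term in Lemma~\ref{lem:key}. Half of the gain cancels that term, and the other half bounds the average of $\Delta_t$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, run~\eqref{eqn:adam} with $\beta_t=\beta$ and $\eta_t=\eta$, where
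\[
\beta\le\min\Big\{\frac{\epsilon^2c_l}{12\sigma^2c_u},\ \frac{c_l}{6c\sigma^2c_u}\Big\},\qquad
\eta\le\frac{\beta\sqrt{c_l}}{2L_F\sqrt{c_u^3}},\qquad
T\ge\max\Big\{\frac{6\E[\Delta_0]c_u}{\beta\epsilon^2c_l},\ \frac{12\Delta_F}{\eta\epsilon^2c_l}\Big\}.
\]
Then
\[
\E\Big[\frac1{T+1}\sum_{t=0}^T\|\nabla F(\x_t)\|^2\Big]+\frac{3\kappa}{2}\,\E\Big[\frac1{T+1}\sum_{t=0}^T\Delta_t\Big]\le\epsilon^2 .
\]
\end{thm}

\noindent{\bf Remark:} Theorem 1 of~\cite{guo} bounds these two averages by $\epsilon^2$ and $2\epsilon^2$. Both bounds follow, and the second improves to $2\epsilon^2/(3\kappa)$. With the largest admissible $\beta$ and $\eta$, a uniformly sampled iterate is $\epsilon$-stationary after $O(1/\epsilon^4)$ oracle calls. We write $\E[\Delta_0]$ in the condition on $T$ because $\Delta_0$ is random. The proof also holds conditionally on iteration $0$, with $\Delta_0$ itself.

\medskip
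\noindent{\bf Remark:} The second bound on $\beta$ is absent from the statement in~\cite{guo}. The proof there imposes the stronger bound $\beta\le c_l/(8c\sigma^2c_u)$, written as $2\beta\sigma^2c\le c_l/(4c_u)$. Our second bound follows from the first whenever $c\epsilon^2\le2$, so in that range we obtain the printed statement with nothing added. Without any restriction involving $c$, the printed statement is false (Appendix~\ref{app:c}).

\medskip
The same argument covers an increasing momentum parameter.

\begin{thm}\label{thm:dec}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $\beta_t=\beta_0/\sqrt{t+1}$ and $\eta_t=\eta_0/\sqrt{t+1}$, where $\beta_0\le\min\{1,\frac{c_l}{6c\sigma^2c_u}\}$ and $\eta_0\le\frac{\beta_0\sqrt{c_l}}{2L_F\sqrt{c_u^3}}$. Then for every $T\ge0$,
\[
\E\Big[\frac1{T+1}\sum_{t=0}^T\big(\|\nabla F(\x_t)\|^2+\kappa\Delta_t\big)\Big]
\le\frac{3}{\sqrt{T+1}}\Big(\frac{\Delta_F}{\eta_0c_l}+\frac{\kappa\E[\Delta_0]}{\beta_0}+\kappa\beta_0\sigma^2\ln(T+1)\Big).
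\]
\end{thm}

\noindent{\bf Remark:} This is the $\widetilde O(1/\sqrt T)$ rate of~\cite[Theorem 2]{guo}. The schedule there also caps $\eta_t$ by two constants, which are inactive when $\beta_0\le1/\sqrt\kappa$. We use the uncapped schedule.

\section{Conclusion \& Discussion}
The convergence theorem for the Adam family follows from one descent inequality, once that inequality is written for the quadratic model $Q_\lambda$. The errors of the moving average at different iterations never have to be compared. The proof uses only the symmetry and the spectral bounds of $S_t$, so it also applies to full-matrix preconditioners. Like the original, it needs $\beta=O(\epsilon^2)$, and we do not claim that its dependence on $\kappa$ is optimal.

\begin{thebibliography}{99}
\small
\bibitem{bb20} A. Barakat and P. Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. \emph{ACML}, 2020. arXiv:1911.07596.
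\bibitem{bb21} A. Barakat and P. Bianchi. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.}, 31(1):244--274, 2021.
\bibitem{defossez} A. D\'efossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022. arXiv:2003.02395.
\bibitem{gadat} S. Gadat, F. Panloup and S. Saadane. Stochastic heavy ball. \emph{Electron. J. Stat.}, 12, 2018. Numbering as in arXiv:1609.04228.
\bibitem{guo} Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.
\bibitem{guofull} Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. Unified convergence analysis for adaptive optimization with moving average estimator. arXiv:2104.14840. Version 4 is titled \emph{A novel convergence analysis for algorithms of the Adam family and beyond}.
\bibitem{haraux} A. Haraux. \emph{Syst\`emes dynamiques dissipatifs et applications}. Masson, 1991.
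\bibitem{huang} F. Huang, J. Li and H. Huang. SUPER-ADAM: Faster and universal framework of adaptive gradients. \emph{NeurIPS}, 2021.
\bibitem{adam} D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{li} H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. \emph{NeurIPS}, 2023. arXiv:2304.13972.
\bibitem{luo} L. Luo, Y. Xiong, Y. Liu and X. Sun. Adaptive gradient methods with dynamic bound of learning rate. \emph{ICLR}, 2019.
\bibitem{reddi} S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{wang} M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 161:419--449, 2017.
\bibitem{zhang} Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
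\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\noindent Appendices~\ref{app:lem} and~\ref{app:main} form the complete proof of the main theorem. All expectations are finite: $\nabla F$ grows at most linearly and $F$ at most quadratically, and $\x_t,\v_t$ are square-integrable by induction.

\section{Proof of Lemma~\ref{lem:key}}\label{app:lem}
\begin{proof}
Let $\g=\nabla F(\x)$ and $\y=\x-\eta S\v$. Since $\lambda L_F\le1$, inequality~\eqref{eqn:smooth} gives $F_*\le F(\y-\lambda\v)\le Q_\lambda(\y,\v)$.

Multiplying $\|S\v\|^2\le c_u\v^\top S\v$ by $\|\v\|^2\le\v^\top S\v/c_l$ gives $\|S\v\|\|\v\|\le\sqrt\kappa\,\v^\top S\v$. We use smoothness, then this bound with $\|S\v\|\le c_u\|\v\|$, and finally the hypothesis on $\lambda$ and $\eta$:
\begin{align*}
Q_\lambda(\y,\v)-Q_\lambda(\x,\v)
&=F(\y)-F(\x)-\lambda(\nabla F(\y)-\g)^\top\v\\
&\le-\eta\g^\top S\v+\tfrac12L_F\eta^2\|S\v\|^2+\lambda L_F\eta\|S\v\|\|\v\|\\
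&\le-\eta\g^\top S\v+\tfrac\eta2L_F(\eta c_u+2\lambda)\sqrt\kappa\,\v^\top S\v\\
&\le\tfrac\eta2(\v-\g)^\top S(\v-\g)-\tfrac\eta2\g^\top S\g .
\end{align*}
The claim follows from $c_lI\preceq S\preceq c_uI$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Set $\gamma=\eta c_u/\beta$, $\lambda=(1-\beta)\gamma$ and $Q_t=Q_\lambda(\x_t,\v_t)$. The condition on $\eta$ reads $2\gamma L_F\sqrt\kappa\le1$, and $2\lambda+\eta c_u\le2\gamma$, so Lemma~\ref{lem:key} applies at $(\x_t,\v_{t+1})$. Add $\frac{\eta c_u}2\Delta_t$ to both sides of its upper bound. By~\eqref{eqn:Q2} and $\lambda+2\eta c_u=(1+\beta)\gamma$,
\begin{equation}\label{eqn:step}
Q_{t+1}+\frac{\eta c_l}{2}\big(\|\g_t\|^2+\kappa\Delta_t\big)\le F(\x_t)-\frac\lambda2\|\g_t\|^2+\frac{(1+\beta)\gamma}{2}\Delta_t=:R_t .
\end{equation}
Clearly $R_0\le F(\x_0)+\gamma\Delta_0$. For $t\ge1$, the bias--variance identity gives
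\[
\E_t[\Delta_t]=(1-\beta)^2\|\v_t-\g_t\|^2+\beta^2\E_t\|\O_F(\x_t)-\g_t\|^2 .
\]
Since $(1+\beta)(1-\beta)^2\gamma\le\lambda$ and $1+\beta\le2$, it follows from~\eqref{eqn:Q2} that
\begin{equation}\label{eqn:avg}
\E_t[R_t]\le Q_t+\gamma\beta^2\sigma^2(1+c\|\g_t\|^2).
\end{equation}
Let $A$ and $D$ be the averages of $\E\|\g_t\|^2$ and $\E[\Delta_t]$ over $t=0,\ldots,T$. Sum~\eqref{eqn:step} in expectation. By~\eqref{eqn:avg}, the terms $Q_1,\ldots,Q_T$ cancel, and $Q_{T+1}\ge F_*$. Dividing by $\eta c_l(T+1)/2$ and using the conditions on $T$ and $\beta$, we get
\[
A+\kappa D\le\frac{2\Delta_F}{\eta c_l(T+1)}+\frac{2\kappa\E[\Delta_0]}{\beta(T+1)}+2\kappa\beta\sigma^2(1+cA)
\le\frac{\epsilon^2}6+\frac{\epsilon^2}3+\frac{\epsilon^2}6+\frac A3 .
\]
Hence $A+\frac32\kappa D\le\epsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dec}}
\begin{proof}
The ratio $\gamma=\eta_tc_u/\beta_t$ does not depend on $t$. Set $\lambda_t=(1-\beta_t)\gamma$ and $Q_t=Q_{\lambda_t}(\x_t,\v_t)$. From $\frac23\beta_t\le\beta_{t+1}\le\beta_t$ we get $2\lambda_{t+1}+\eta_tc_u\le2\gamma$ and $\lambda_{t+1}\ge\lambda_t$. Apply Lemma~\ref{lem:key} with $\lambda_{t+1}$ and $\eta_t$, and add $\frac{\eta_{t+1}c_u}{2}\Delta_t$ to both sides:
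\[
Q_{t+1}+\frac{\eta_tc_l}2\|\g_t\|^2+\frac{\eta_{t+1}c_u}2\Delta_t\le F(\x_t)-\frac{\lambda_t}2\|\g_t\|^2+\frac{(1+\beta_t)\gamma}2\Delta_t .
\]
The right side is $R_t$ with $(\beta_t,\lambda_t)$ in place of $(\beta,\lambda)$, so the bound on $R_0$ and~\eqref{eqn:avg} still apply. Moreover, $\gamma\beta_t^2\sigma^2c\le\eta_tc_l/6$ and $\eta_{t+1}\ge\frac23\eta_t$. Summing in expectation gives
\[
\sum_{t=0}^T\frac{\eta_tc_l}{3}\E\big[\|\g_t\|^2+\kappa\Delta_t\big]\le\Delta_F+\gamma\E[\Delta_0]+\gamma\sigma^2\sum_{t=1}^T\beta_t^2 .
\]
The result follows from $\eta_t\ge\eta_0/\sqrt{T+1}$ and $\sum_{t=1}^T\beta_t^2\le\beta_0^2\ln(T+1)$.
\end{proof}

\section{A Condition Involving $c$ Is Necessary}\label{app:c}
Take $d=1$, $F(x)=x^2/2$, $x_0=1$, $S_t=1$ and $\sigma=\epsilon=1$, with any $0<c_l\le1\le c_u$. Let $\O_F(1)=1$, and let $\O_F(x)=x+\sqrt c\,x\,\xi$ for $x\ne1$, where $\xi$ is a fresh uniform random sign. Both assumptions hold. With $v_0=\O_F(x_0)$ we have $v_1=1$ and $\Delta_0=0$.

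None of the conditions printed in~\cite[Theorem 1]{guo} now depends on $c$. Fix $\beta,\eta\in(0,1)$ and $T\ge2$ that satisfy them. Then $x_1=1-\eta$, and $v_2$ has variance $c\beta^2(1-\eta)^2$. Since $\Delta_1=(v_2-x_1)^2$ and $x_2=x_1-\eta v_2$,
\[
\E[\Delta_1]\ge c\beta^2(1-\eta)^2,\qquad \E|F'(x_2)|^2\ge c\eta^2\beta^2(1-\eta)^2 .
\]
Both tend to infinity with $c$ while $T$ stays fixed, so both printed conclusions fail for large $c$.

\end{document}
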